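\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Fourier-based and Wasserstein metrics on sparse images]{The Constant of Equivalence between Fourier-based and Wasserstein Metrics on Sparse Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the constant of equivalence between the Fourier-based metric $d_1$ and the Wasserstein distance $W_1$ depends on the set of pixels where two images differ. For a set of $n$ pixels in a grid of $N^d$ points, and with $L=\log(2N^d/n)$, we prove that the largest possible constant has order $\min\{n,\sqrt{nL}\}$ and the smallest has order $\log n+\sqrt{n/L}$. The first law also holds for the bound of $W_2^2$ by $d_2$. In particular, for $n$ arbitrary points of $\R^d$, with no separation assumed, the constant has order between $\log n$ and $n$, and both extremes occur. No other choice of weight or exponent in the Fourier-based metric improves these orders for $W_1$.
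\end{abstract}

\keywords{Fourier-based metrics; Wasserstein distance; sparse images; Sidon constant}
\subjclass[2020]{60E15, 42A38, 43A46, 49Q22, 68U10}

\maketitle

\section{Introduction}

Wasserstein distances are a standard way of comparing images, once these are read as probability measures on a grid of pixels \cite{RTG}. They are expensive to evaluate, and this has prompted the use of substitutes built on the Fourier transform. What is lost in the substitution is measured by the constants in the inequalities that relate the two distances.

The Fourier-based metrics come from the work of Gabetta, Toscani and Wennberg on the Boltzmann equation \cite{GTW}. For probability measures $\mu,\nu$ on $\R^d$ and $s\in\{1,2\}$, the two quantities to be compared are
\[
d_s(\mu,\nu)=\sup_{k\neq0}\frac{|\hat\mu(k)-\hat\nu(k)|}{|k|^s},
\qquad
W_s^s(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^s\,d\pi(x,y).
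\]
Here $\hat\mu(k)=\int e^{-ik\cdot x}d\mu(x)$, the set $\Pi(\mu,\nu)$ consists of the transport plans, and for $s=2$ the measures are required to have the same center. On the whole space the known comparisons are of H\"older type \cite{CT}; see \cite{CG,Mo} for later versions.

Auricchio, Codegoni, Gualandi, Toscani and Veneroni \cite{ACGTV} took up the problem on the grid $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. For $d=2$ their results give
\begin{equation}\label{old}
d_1\le W_1\le 2\pi N^2\,d_1,\qquad W_2^2\le 8\pi^2N^3\,d_2 .
\end{equation}
The closest sharp result is due to Slipantschuk, Herwig, Junge and Koltai \cite{SHJK}. They prove that $W_1\le Cd_1^{2/3}$ on the circle, show by means of Rudin--Shapiro polynomials that the exponent is optimal, and rule out a bi-Lipschitz equivalence for every weighted uniform Fourier distance. For atomic measures, Lipschitz bounds of $W_1$ by Fourier data are known when the atoms are well separated \cite{HK}. There are also bounds in terms of the number of atoms for the max-sliced distance, see for instance \cite{NS}. That distance dominates $d_1$, so they do not yield bounds by $d_1$.

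The constants in \eqref{old} see only the resolution. Yet for two images made of one dot each, an example discussed in \cite{ACGTV}, one has $d_1=W_1$ at every resolution. This suggests the following question. Given a set $X$ of $n$ pixels, what is the best constant $K_s(X)$ in the inequality $W_s^s\le K_s(X)\,d_s$, for images that differ only on $X$? Is it governed by the resolution, by the number of pixels, or by their arrangement?

We determine the order of both extreme values of $K_1(X)$ for all $n$ and $N$. With
\begin{equation}\label{L}
L=\log\frac{2N^d}{n},
\end{equation}
and with $X$ ranging over the subsets of $G_N$ that have $n$ points, we prove that
\begin{equation}\label{main}
\max_X K_1(X)\asymp\min\{n,\sqrt{nL}\},
\qquad
\min_X K_1(X)\asymp\log n+\sqrt{n/L},
\end{equation}
up to factors that depend only on $d$. The first formula holds for $K_2$ as well.

Thus $K_1(X)$ has order $\sqrt n$ up to a factor $\sqrt L$, whatever the shape of $X$. On the full planar grid, the constants of order $N^2$ and $N^3$ in \eqref{old} both drop to the sharp order $N$. At the other end, $W_1\le Cn\,d_1$ holds at every resolution, and with no grid at all. Finally, there is no infinite set, however lacunary, on which $W_1$ is bounded by a multiple of $d_1$. The full grid involves a single length scale and is the discrete counterpart of \cite{SHJK}. For sparse sets the interaction of many scales decides the answer.

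The paper is arranged as follows. Section \ref{sec:def} defines the constants and states the known results that we use. Section \ref{sec:max} proves the first formula in \eqref{main}, for $W_1$ and $W_2$ together. Section \ref{sec:min} proves the second, and shows that the lower bounds for $W_1$ carry over to the other Fourier-based metrics. Section \ref{sec:end} contains some closing remarks.

\section{The constant of equivalence of a support}\label{sec:def}

The dimension $d\ge1$ is fixed. The letters $c,C$ denote positive constants that depend only on $d$, and $A\asymp B$ means $cB\le A\le CB$. Logarithms are in base $2$, and $e_1,\dots,e_d$ is the canonical basis of $\R^d$.

For $X\subset\R^d$, let $\M_1(X)$ be the space of finitely supported real measures on $X$ with total mass zero. Let $\M_2(X)$ be the subspace where also $\int x\,d\sigma=0$. For $\sigma\in\M_s(X)$ we write $d_s(\sigma)=\sup_{k\ne0}|\hat\sigma(k)|/|k|^s$, and we denote by $T_s(\sigma)$ the least cost of transporting $\sigma^+$ to $\sigma^-$ for the cost function $|x-y|^s$.

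\begin{definition}[Constant of equivalence]
For $s\in\{1,2\}$, $K_s(X)$ is the least $K\in[0,\infty]$ such that $T_s(\sigma)\le K\,d_s(\sigma)$ for all $\sigma\in\M_s(X)$.
\end{definition}

Leaving the common mass at rest gives $W_s^s(\mu,\nu)\le T_s(\mu-\nu)$, with equality when $\mu$ and $\nu$ have disjoint supports. Hence $K_s(X)$ is the best constant in $W_s^s\le Kd_s$, both for measures supported on $X$ and for measures that differ only on $X$.

The constant $K_s(X)$ increases with $X$ and is invariant under translations and dilations. We therefore work on the integer grid
\[
Q_N=\{0,\dots,N-1\}^d
\]
in place of $G_N$. If $\sigma\in\M_1(\Z^d)$, then $\hat\sigma$ is periodic. The supremum defining $d_1(\sigma)$ can then be restricted to $[-\pi,\pi]^d$, and
\begin{equation}\label{sup}
\|\hat\sigma\|_\infty\le\pi\sqrt d\;d_1(\sigma).
\end{equation}

\begin{proposition}[\cite{Vi} for $s=1$; Theorem 3.1, \cite{BB} for $s=2$]\label{dual}
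For $\sigma\in\M_1(\R^d)$ and $\sigma\in\M_2(\R^d)$, respectively,
\[
T_1(\sigma)=\sup_{\operatorname{Lip}(\phi)\le1}\int\phi\,d\sigma,
\qquad
T_2(\sigma)\le4\sup_{\operatorname{Lip}(\nabla\phi)\le1}\int\phi\,d\sigma .
\]
\end{proposition}

In particular $T_1$ is a norm and $d_1\le T_1$, so that $K_1(X)\ge1$ whenever $|X|\ge2$. We also use five classical facts.

\begin{proposition}\label{tools}\leavevmode
\begin{itemize}
\item[(a)] (Rudin--Shapiro \cite{Ru}.) There are signs $\eps_0,\eps_1,\dots$ such that $|\sum_{a<m}\eps_ae^{iat}|\le5\sqrt m$ for all $m\ge1$ and $t\in\R$.
\item[(b)] (Spencer \cite{Sp}.) Given $M\ge m$ linear forms in $m$ variables, with coefficients in $[-1,1]$, there is a point of $\{-1,1\}^m$ at which all of them have modulus at most $C\sqrt{m\log(2M/m)}$.
\item[(c)] (Bernstein, see \cite{Zy}.) If a trigonometric polynomial $P$ has degree at most $D$ in the variable $t$, then $\|\partial_tP\|_\infty\le D\|P\|_\infty$.
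\item[(d)] (Sidon, see \cite{Zy}.) For complex numbers $a_1,\dots,a_\ell$, one has $\sum_j|a_j|\le C\sup_t|\sum_ja_je^{i2^jt}|$.
\item[(e)] (Symmetrization and contraction; Lemma 6.3 and Theorem 4.12, \cite{LT}.) Let $Y$ and $U$ be finite sets, and let $\mathcal A$ be a bounded family of real functions on $Y\times U$. If $(u_y)_{y\in Y}$ are independent random elements of $U$, and $(\eps_y)_{y\in Y}$ are further independent uniform signs, then
\[
\E\sup_{a\in\mathcal A}\sum_y|a(y,u_y)|\le\sup_{a\in\mathcal A}\E\sum_y|a(y,u_y)|+4\,\E\sup_{a\in\mathcal A}\Big|\sum_y\eps_ya(y,u_y)\Big|.
\]
\end{itemize}
\end{proposition}

\section{The least favourable supports}\label{sec:max}

Throughout this section $s\in\{1,2\}$, and $L\ge1$ is given by \eqref{L}.

\subsection{\emph{Upper bounds for $W_1$ and $W_2$}}

We split a dual potential into one piece for each length scale, as in Whitney's extension theorem. The point is that the pieces contain only $O(n)$ bumps in all. A count of this kind underlies the well-separated pair decomposition \cite{CK} and its use in smooth interpolation \cite{FK}.

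\begin{theorem}\label{upper}
If $X\subset\R^d$ has $n$ points, then $K_s(X)\le Cn$. If moreover $X\subset Q_N$, then $K_s(X)\le C\sqrt{nL}$.
\end{theorem}

\begin{proof}
Fix $x_0\in X$, and set $X_j=\{x_0\}$ for the integers $j$ with $2^j>\diam X$. Going down in $j$, let $X_j\supset X_{j+1}$ be a maximal subset of $X$ whose points are at mutual distance at least $2^j$. Every point of $X$ lies within $2^j$ of $X_j$. Define
\[
E_j=\{(x,y)\in X_j\times X_{j+1}:0<|x-y|<6\cdot2^j\},\qquad n_j=|E_j|.
\]
The two points of a pair in $E_j$ belong to $X_j$, but they cannot both belong to $X_{j+3}$. By separation, each point occurs in at most $C$ such pairs. Thus $n_j\le C(|X_j|-|X_{j+3}|)$, and
\begin{equation}\label{count}
\sum_jn_j\le Cn.
\end{equation}

We claim that
\begin{equation}\label{scales}
K_s(X)\le C\sum_j\sqrt{n_j}.
\end{equation}
Take $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Order the points of $X$ and put, for $x\in X_j$,
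\[
\chi_{j,x}(z)=\chi(2^{-j}(z-x)),\qquad w_{j,x}=\chi_{j,x}\prod_{y\in X_j,\ y<x}(1-\chi_{j,y}).
\]
For fixed $j$ the supports of the $\chi_{j,x}$ have bounded overlap, so $|\partial^\beta w_{j,x}|\le C2^{-j|\beta|}$ for $|\beta|\le d+2$. Moreover $\sum_xw_{j,x}=1-\prod_x(1-\chi_{j,x})$ equals $1$ on $X$.

Let $\sigma\in\M_s(X)$, and let $\phi$ be admissible in Proposition \ref{dual}. Denote by $P_x$ the Taylor polynomial of $\phi$ at $x$ of degree $s-1$, and set $\phi_j=\sum_{x\in X_j}w_{j,x}P_x$. On $X$ we have $\phi_j=\phi$ for all sufficiently negative $j$, and $\phi_j=P_{x_0}$ for all large $j$. Still on $X$, the difference $\phi_j-\phi_{j+1}$ equals
\[
g_j=\sum_{(x,y)\in E_j}w_{j,x}\,w_{j+1,y}\,(P_x-P_y).
\]
Since $\int P_{x_0}\,d\sigma=0$, it follows that $\int\phi\,d\sigma=\sum_j\int g_j\,d\sigma$.

For $(x,y)\in E_j$, Taylor's formula gives $|\partial^\beta(P_x-P_y)|\le C2^{j(s-|\beta|)}$ on $B(x,2^{j+1})$. So $h_j(z)=2^{-js}g_j(2^jz)$ is bounded by $C$ together with its derivatives up to order $d+2$, and its support has volume at most $Cn_j$. By the Cauchy--Schwarz inequality and Plancherel's identity,
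\[
\int|k|^s|\hat g_j(k)|\,dk=\int|k|^s|\hat h_j(k)|\,dk\le C\|h_j\|_{H^{d+2}}\le C\sqrt{n_j}.
\]
Fourier inversion yields $|\int g_j\,d\sigma|\le C\sqrt{n_j}\,d_s(\sigma)$, which proves \eqref{scales}.

The $n_j$ are integers, so $\sqrt{n_j}\le n_j$, and the first assertion follows from \eqref{count}. If $X\subset Q_N$, then $n_j=0$ for $j\le-3$, and $n_j\le C(N/2^j)^d$ for every $j$. Let $J$ be the least integer with $2^{Jd}\ge N^d/n$. Then $0\le J\le L$, and
\[
\sum_j\sqrt{n_j}\le\Big((J+3)\sum_jn_j\Big)^{1/2}+C\sum_{j>J}(N/2^j)^{d/2}\le C\sqrt{nL}.\qedhere
\]
\end{proof}

Measures with different centers $m_\mu$ and $m_\nu$ are handled by translation, as in \cite{ACGTV}. If $\nu^*$ is the translate of $\nu$ with center $m_\mu$, then $W_2^2(\mu,\nu)=W_2^2(\mu,\nu^*)+|m_\mu-m_\nu|^2$. The measure $\nu^*$ may leave the grid, but the first bound of Theorem \ref{upper} still applies.

\begin{corollary}
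If $\mu$ and $\nu$ are probability measures on $\R^d$, each supported on at most $n$ points, then
\begin{gather*}
d_1(\mu,\nu)\le W_1(\mu,\nu)\le Cn\,d_1(\mu,\nu),\\
W_2^2(\mu,\nu)\le|m_\mu-m_\nu|^2+Cn\,d_2(\mu,\nu^*).
\end{gather*}
\end{corollary}

\subsection{\emph{Sharpness of the upper bounds}}

As in \cite{SHJK}, the building block is a Rudin--Shapiro pattern. We place copies of it at many scales. Their transport costs add up, whereas their contributions to $d_s$ are concentrated at different frequencies.

\begin{theorem}\label{max}
For $N\ge3$ and $3\le n\le N^d$,
\[
\max_{X\subset Q_N,\ |X|=n}K_s(X)\asymp\min\{n,\sqrt{nL}\}.
\]
\end{theorem}

\begin{proof}
Only the lower bound remains, and by monotonicity a set with at most $n$ points is enough. The measure $\delta_0-2\delta_{e_1}+\delta_{2e_1}$ has $T_s=2$ and $d_s\le2$. This settles the cases $n=3$ and $N<8$, in which $n$ is bounded. Assume from now on that $n\ge4$ and $N\ge8$.

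Let $m,J\ge1$ be integers. With the signs of Proposition \ref{tools}(a), set
\[
\tau=\sum_{a\in Q_m}\eps_{a_1}\cdots\eps_{a_d}\big(\delta_{4a}-3\delta_{4a+e_1}+3\delta_{4a+2e_1}-\delta_{4a+3e_1}\big).
\]
Then $\tau\in\M_2(Q_{4m})$, its positive part has mass $4m^d$, and
\[
|\hat\tau(k)|\le Cm^{d/2}\min\{1,|k|^3\}.
\]
Let $\tau_j$ be the image of $\tau$ under $x\mapsto2^j(x+4me_1)$, and let $\sigma=\sum_{j=0}^{J-1}2^{-js}\tau_j$.

The atoms of $\tau_j$ have first coordinate in $[4m2^j,(8m-1)2^j]$. Each of them is therefore at distance at least $2^{j-1}$ from every other atom of $\sigma$, whence
\[
T_s(\sigma)\ge\sum_{j=0}^{J-1}4m^d\,2^{-js}\,2^{(j-1)s}\ge Jm^d.
\]
On the other hand,
\[
d_s(\sigma)\le Cm^{d/2}\sup_{k\ne0}\sum_j\frac{\min\{1,|2^jk|^3\}}{|2^jk|^s}\le Cm^{d/2}.
\]
So the support of $\sigma$ has constant at least $cJm^{d/2}$. It has $4Jm^d$ points and lies in $Q_{4m2^J}$.

We choose
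\begin{align*}
J&=\max\big\{1,\lfloor\min\{n/4,\ L/d-4\}\rfloor\big\},\\
m&=\big\lfloor\min\{(n/(4J))^{1/d},\ N2^{-J-2}\}\big\rfloor.
\end{align*}
Then $c\min\{n,L\}\le J\le n/4$. If $J=1$, we have $N2^{-J-2}\ge\max\{1,n^{1/d}/8\}$. If $J\ge2$, the inequality $J\le L/d-4$ gives $N2^{-J-2}\ge2n^{1/d}$. In both cases $m\ge1$ and $m^d\ge cn/J$. The support lies in $Q_N$, has at most $n$ points, and has constant at least $c\sqrt{nJ}\ge c\min\{n,\sqrt{nL}\}$.
\end{proof}

\section{The most favourable supports}\label{sec:min}

From here on $s=1$.

\subsection{\emph{Lower bounds for every support}}

There are two obstructions to a small constant. The first is a chain of points at geometrically decreasing distances from a center, which every large set contains.

\begin{theorem}\label{log}
If $X\subset\R^d$ has $n\ge2$ points, then $K_1(X)\ge c\log n$.
\end{theorem}

\begin{proof}
Set $A_1=X$. As long as $|A_j|\ge2$, split $A_j$ into at most $C$ parts of diameter at most $\frac14\diam A_j$, and let $A_{j+1}$ be a part with the most points. The process ends with a singleton $A_{m+1}$, where $m\ge c\log n$. We may assume $A_{m+1}=\{0\}$. For $j\le m$, let $x_j$ be a point of $A_j$ of largest modulus $r_j$. Since $\frac12\diam A_j\le r_j\le\diam A_j$, we have $r_{j+1}\le r_j/2$.

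Form $b=\lfloor m/(d+1)\rfloor$ disjoint blocks of $d+1$ consecutive indices. In each block, linear dependence gives real numbers $a_j$ with $\max|a_j|=1$ and $\sum a_jx_j/r_j=0$. Put $a_j=0$ for the remaining indices, and let
\[
\sigma=\sum_j\frac{a_j}{r_j}(\delta_{x_j}-\delta_0).
\]
The function with $\phi(0)=0$ and $\phi(x_j)=\operatorname{sgn}(a_j)\,r_j/3$ is $1$-Lipschitz, because $(r_j+r_l)/3\le r_j-r_l$ for $l>j$. It extends to $\R^d$ with the same constant, so $T_1(\sigma)\ge b/3$.

Fix $k\ne0$. The indices with $r_j|k|>1$ contribute at most $\sum 2/r_j\le4|k|$ to $|\hat\sigma(k)|$. The others form a tail $j\ge t$. Complete blocks cancel to first order, so this tail contributes at most
\[
|k|\,\Big|\sum_{j\ge t}a_j\frac{x_j}{r_j}\Big|+\frac{|k|^2}2\sum_{j\ge t}r_j\le(d+1)|k|.
\]
Hence $d_1(\sigma)\le d+5$, and $K_1(X)\ge\max\{1,\,b/(3d+15)\}\ge c\log n$.
\end{proof}

The second obstruction comes from dipoles joining nearest neighbours. The use of such dipoles to find copies of $\ell_1$ in transportation spaces is due to Dilworth, Kutzarova and Ostrovskii \cite{DKO}.

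\begin{theorem}\label{spencer}
If $X\subset Q_N$ has $n\ge2$ points, then $K_1(X)\ge c\sqrt{n/L}$.
\end{theorem}

\begin{proof}
For each $x\in X$ choose a nearest neighbour $x^*\in X\setminus\{x\}$, and let $r_x=|x-x^*|$. Colour the points red or blue, independently and with equal probabilities. Let $Y$ be the set of red points $y$ such that $y^*$ is blue. We fix a colouring for which $|Y|\ge n/4$. Given signs $\eps_y$, let
\[
\sigma=\sum_{y\in Y}\frac{\eps_y}{r_y}(\delta_y-\delta_{y^*}).
\]
The function equal to $\eps_yr_y/2$ at $y\in Y$, and to $0$ on $X\setminus Y$, is $1$-Lipschitz. Thus $T_1(\sigma)\ge n/8$ for every choice of signs.

Join $y^*$ to $y$ by unit steps, changing one coordinate at a time. There are at most $r_y$ steps in each direction, so that
\[
\hat\sigma(k)=\sum_{l=1}^d(e^{-ik_l}-1)V_l(k),\qquad V_l=\sum_{y\in Y}\eps_yV_{y,l}.
\]
Here the $V_{y,l}$ are trigonometric polynomials that do not depend on the signs, have degree at most $N$ in each variable, and satisfy $|V_{y,l}|\le1$.

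By Proposition \ref{tools}(c), $\|V_l\|_\infty$ is at most twice the maximum of $|V_l|$ over a uniform grid of $(8dN)^d$ points of the torus. Apply Proposition \ref{tools}(b) to the real and imaginary parts of the $V_l$ at these points. We obtain signs for which $\|V_l\|_\infty\le C\sqrt{nL}$ for every $l$. For these signs $d_1(\sigma)\le C\sqrt{nL}$.
\end{proof}

\subsection{\emph{Sharpness of the lower bounds}}

We now build sets that meet both bounds. Each is obtained by repeatedly replacing every point with a pair of adjacent points in a finer grid. The pairs are shifted so as to prevent cancellation in the Fourier transform.

\begin{definition}[Sidon constant]
For a finite set $Y$ of integer vectors, $S(Y)$ is the least constant such that, for all complex coefficients,
\[
\sum_{y\in Y}|a_y|\le S(Y)\sup_\theta\Big|\sum_{y\in Y}a_ye^{iy\cdot\theta}\Big|.
\]
\end{definition}

Parseval's identity gives $S(Y)\le|Y|^{1/2}$. The next lemma gains a factor $\sqrt\ell$ at the price of $O(\ell)$ binary digits of resolution. Its proof selects frequencies at random, a method familiar from the $\Lambda(p)$ problem \cite{Bo}.

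\begin{lemma}\label{sidon}
Let $Y\subset\Z^d$ have $m$ points, let $\ell\ge1$ be an integer, and let $q=2^{10\ell+25}$. There are integers $p(y)$, with $0\le p(y)\le q/16-1$, such that the set
\[
Y'=\{qy+(p(y)+b)e_1:\ y\in Y,\ b\in\{0,1\}\}
\]
satisfies $S(Y')\le C(1+\sqrt{m/\ell})$.
\end{lemma}

\begin{proof}
We first attach four new coordinates to each point, and then encode them as the digits of $p(y)$. Integrals over tori are normalized.

\emph{Step 1: new coordinates.} Deal the points of $Y$ cyclically into classes $Y_{j,t}$, $1\le j,t\le\ell$, so that
\[
|Y_{j,t}|\le\lceil m/\ell^2\rceil,\qquad\sum_t|Y_{j,t}|\le\lceil m/\ell\rceil.
\]
To a complex function $a$ on $Y\times\{1,\dots,\ell\}$ we associate the polynomials
\begin{align*}
f_{j,t}(\theta,\alpha)&=\sum_{y\in Y_{j,t}}\sum_{u=1}^\ell a(y,u)e^{i(y\cdot\theta+u\alpha)},\\
F_a(\theta,\alpha,\beta,\gamma,\omega)&=\sum_{j,t}f_{j,t}(\theta,\alpha)\,e^{i(t\beta+t^2\gamma+2^j\omega)}.
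\end{align*}
Let $\mathcal A=\{a:\|F_a\|_\infty\le1\}$.

An unordered pair $\{t,t'\}$ is determined by $t+t'$ and $t^2+t'^2$. Hence any polynomial $g=\sum_tb_te^{i(t\beta+t^2\gamma)}$ satisfies $\|g\|_4^4\le2\|g\|_2^4$, and so $\|g\|_2\le\sqrt2\|g\|_1$ by H\"older's inequality. Applying Proposition \ref{tools}(d) in $\omega$, and then integrating in $(\beta,\gamma)$, we find for $a\in\mathcal A$ and all $\theta,\alpha$ that
\begin{equation}\label{mixed}
\sum_j\Big(\sum_t|f_{j,t}(\theta,\alpha)|^2\Big)^{1/2}\le C.
\end{equation}

Let $u_y$, $y\in Y$, be independent and uniform in $\{1,\dots,\ell\}$. The set
\[
\tilde Y=\{(y,u_y,t,t^2,2^j):\ 1\le j,t\le\ell,\ y\in Y_{j,t}\}\subset\Z^{d+4}
\]
satisfies $S(\tilde Y)\le Z:=\sup_{a\in\mathcal A}\sum_y|a(y,u_y)|$. For a fixed $a\in\mathcal A$, Parseval's identity gives
\[
\E\sum_y|a(y,u_y)|=\frac1\ell\sum_{y,u}|a(y,u)|\le\sqrt{m/\ell}.
\]
Proposition \ref{tools}(e), applied to real and imaginary parts, yields
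\begin{equation}\label{symm}
\E Z\le2\sqrt{m/\ell}+8\,\E\sup_{a\in\mathcal A}\Big|\sum_y\eps_ya(y,u_y)\Big|.
\end{equation}

Put $G_{j,t}=\sum_{y\in Y_{j,t}}\eps_ye^{i(y\cdot\theta+u_y\alpha)}$ and $R_j=\sum_t|G_{j,t}|^2$. By \eqref{mixed},
\begin{equation}\label{pair}
\Big|\sum_y\eps_ya(y,u_y)\Big|=\Big|\int\sum_{j,t}f_{j,t}\overline{G_{j,t}}\,d\theta\,d\alpha\Big|\le C\int\max_jR_j^{1/2}\,d\theta\,d\alpha.
\end{equation}
Fix $\theta$, $\alpha$ and the $u_y$, and average over the signs. The variables $|G_{j,t}|^2$ are independent. For a class with $v$ points, the mean is $v$ and the variance is at most $2v(v-1)$. This bound vanishes for $v\le1$, and is at most $4(v-1)^2\le4m^2/\ell^4$ otherwise. Therefore
\[
\E\max_jR_j\le\max_j\E R_j+\Big(\sum_j\operatorname{Var}R_j\Big)^{1/2}\le1+\frac{3m}\ell.
\]
By \eqref{symm} and \eqref{pair}, we can fix the $u_y$ so that $S(\tilde Y)\le C(1+\sqrt{m/\ell})$.

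\emph{Step 2: encoding.} Let $D=4^\ell$ and $B=32D$, so that $q=B^5$. For $y\in Y_{j,t}$ set
\[
p(y)=u_yB+tB^2+t^2B^3+2^jB^4.
\]
All digits are at most $D$, so $p(y)+1\le2DB^4=q/16$. A polynomial $H$ with frequencies in $Y'$ can be written as
\[
H(\theta)=F(q\theta,\theta_1,B\theta_1,\dots,B^4\theta_1),
\]
where $F(\theta,\eta_0,\dots,\eta_4)$ has the same coefficients, placed at the frequencies $(y,b,u_y,t,t^2,2^j)$. The parts of $F$ with $b=0$ and $b=1$ are each bounded by $\|F\|_\infty$. So the moduli of the coefficients add up to at most $2S(\tilde Y)\|F\|_\infty$, and it remains to show that $\|F\|_\infty\le2\|H\|_\infty$.

Let $|F|$ be maximal at $(\theta^*,\eta_0^*,\dots,\eta_4^*)$. Put $\xi_5=\theta_1^*$. For $l=4,\dots,0$ in turn, choose $\xi_l$ with $B\xi_l\equiv\xi_{l+1}$ modulo $2\pi$ and $|\xi_l-\eta_l^*|\le\pi/B$. At the point $\theta=(\xi_0,\theta_2^*/q,\dots,\theta_d^*/q)$ we have $H(\theta)=F(\theta^*,\xi_0,\dots,\xi_4)$. Proposition \ref{tools}(c) gives
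\[
|H(\theta)|\ge(1-5\pi D/B)\|F\|_\infty\ge\tfrac12\|F\|_\infty.\qedhere
\]
\end{proof}

We also need to pass from a fine grid to a coarse one without increasing $d_1$ too much.

\begin{lemma}\label{round}
Suppose that the atoms of $\sigma\in\M_1(\R^d)$ lie within $r/8$ of the lattice $r\Z^d$. Let $\tau$ be obtained by moving each atom to the nearest lattice point. Then $d_1(\tau)\le C\,d_1(\sigma)$.
\end{lemma}

\begin{proof}
By dilation we may take $r=1$. Fix an even, nonnegative $\psi\in C_c^\infty(\R^d)$ that equals $1$ on $[-\frac14,\frac14]^d$ and whose integer translates add up to $1$. By Poisson summation,
\[
\hat\tau(k)=\int\sum_{y\in\Z^d}\psi(x-y)e^{-ik\cdot y}\,d\sigma(x)=\sum_{z\in\Z^d}\hat\psi(k+2\pi z)\,\hat\sigma(k+2\pi z).
\]
Let $k\in[-\pi,\pi]^d$. The term $z=0$ has modulus at most $|k|\,d_1(\sigma)$. For $z\ne0$ we have $\hat\psi(2\pi z)=0$, so $|\hat\psi(k+2\pi z)|\le C|k||z|^{-d-2}$, while $|\hat\sigma(k+2\pi z)|\le C|z|\,d_1(\sigma)$. Summing over $z$ gives $|\hat\tau(k)|\le C|k|\,d_1(\sigma)$.
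\end{proof}

\begin{theorem}\label{min}
For $2\le n\le N^d$,
\[
\min_{X\subset Q_N,\ |X|=n}K_1(X)\asymp\log n+\sqrt{n/L}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorems \ref{log} and \ref{spencer}. For the upper bound, a set with at least $n$ points is enough. If $L<200d$, any set of $n$ points will do, by Theorem \ref{upper}. Otherwise let
\[
\Lambda=\lfloor L/(200d)\rfloor,\qquad h=\min\{\Lambda,\lceil\log n\rceil\},\qquad M=\lceil(n/2^h)^{1/d}\rceil,
\]
and for $1\le j\le h$ let
\[
\ell_j=\lceil\Lambda\,2^{-(h-j)/2}\rceil,\qquad q_j=2^{10\ell_j+25}.
\]
Note that $n\le2^hM^d\le Cn$ and $\sum_j\ell_j\le5\Lambda$.

Start from $Y_0=Q_M$, and obtain $Y_j$ from $Y_{j-1}$ by Lemma \ref{sidon} with $\ell=\ell_j$. Each point of $Y_{j-1}$ has two children in $Y_j$. We take $X=Y_h$, which has $2^hM^d\ge n$ points. Write $r_j=q_{j+1}\cdots q_h$, with $r_h=1$. Then $X\subset Q_{Mr_0}\subset Q_N$, because
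\[
Mr_0\le2n^{1/d}\,2^{175\Lambda}\le n^{1/d}\,2^{(L-1)/d}=N.
\]

For $y\in Y_j$, let $X_j(y)\subset X$ be the set of its descendants, with $X_h(y)=\{y\}$. Since $r_j/16+r_{j+1}/8\le r_j/8$, a descending induction on $j$ shows that
\begin{equation}\label{cluster}
X_j(y)\subset r_jy+[0,r_j/8]\,e_1.
\end{equation}
Two children of the same point are adjacent, so $\diam X_{j-1}(y)\le2r_j$ for $y\in Y_{j-1}$. Pick a point $x_j(y)$ in each $X_j(y)$.

Given $\sigma\in\M_1(X)$, define
\begin{gather*}
\sigma_j=\sum_{y\in Y_j}\sigma(X_j(y))\,\delta_{x_j(y)},\qquad
\tau_j=\sum_{y\in Y_j}\sigma(X_j(y))\,\delta_{r_jy},\\
A_j=r_j\sum_{y\in Y_j}|\sigma(X_j(y))|.
\end{gather*}
By \eqref{cluster} and Lemma \ref{round}, $d_1(\tau_j)\le C\,d_1(\sigma)$. The rescaled form of \eqref{sup} then gives
\[
A_j\le r_jS(Y_j)\|\hat\tau_j\|_\infty\le CS(Y_j)\,d_1(\sigma).
\]
We have $\sigma_h=\sigma$. Moving each mass to the point picked for the parent gives $T_1(\sigma_j-\sigma_{j-1})\le2A_j$, and \eqref{cluster} gives $T_1(\sigma_0-\tau_0)\le A_0$. Theorem \ref{upper}, applied to $Q_M$, gives $T_1(\tau_0)\le CM^{d/2}d_1(\sigma)$. Adding these bounds and using $S(Y_0)\le M^{d/2}$, we arrive at
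\[
K_1(X)\le CM^{d/2}+C\sum_{j=1}^hS(Y_j).
\]

If $h=\lceil\log n\rceil$, then $M=1$. If $h=\Lambda$, then $M^d\le Cn2^{-\Lambda}\le Cn/L$. Finally $|Y_{j-1}|\le C2^{j-h}n$, so Lemma \ref{sidon} yields
\[
\sum_{j=1}^hS(Y_j)\le C\sum_{j=1}^h\Big(1+2^{-(h-j)/4}\sqrt{n/\Lambda}\Big)\le C\big(\log n+\sqrt{n/L}\big).\qedhere
\]
\end{proof}

Taking $N$ so large that $L\ge n$ in Theorems \ref{max} and \ref{min}, and recalling Theorems \ref{upper} and \ref{log}, we obtain the result with no grid.

\begin{corollary}
Every $X\subset\R^d$ with $n\ge2$ points satisfies
\[
c\log n\le K_1(X)\le Cn,
\]
and both orders are attained for every $n$. For an arbitrary $X\subset\R^d$, the constant $K_1(X)$ is finite if and only if $X$ is finite.
\end{corollary}

\subsection{\emph{Other Fourier-based metrics}}

One may hope to lower these constants by changing the weight $|k|^{-1}$, or by replacing the supremum with an integral. Let $\|\cdot\|$ be a seminorm on the continuous functions on $\R^d$, possibly taking the value $+\infty$, such that $|f|\le|g|$ implies $\|f\|\le\|g\|$. Set
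\[
\rho(\mu,\nu)=\|\hat\mu-\hat\nu\|.
\]
This form covers the periodic metrics $f^{(\alpha)}_{s,p}$ of \cite{ACGTV} with $p\ge1$, the weighted uniform distances of \cite{SHJK}, and the maximum mean discrepancies with a continuous translation-invariant kernel.

\begin{proposition}
Let $N\ge2$, and let $\rho$ be normalized so that $\rho\le W_1$ for Dirac masses at adjacent points of $Q_N$. If $X\subset Q_N$ and $W_1\le K\rho$ for all probability measures on $X$, then $K\ge\frac2{\pi d}K_1(X)$.
\end{proposition}

\begin{proof}
For $\sigma\in\M_1(Q_N)$ and $k\in[-\pi,\pi]^d$,
\[
|\hat\sigma(k)|\le d_1(\sigma)\,|k|\le\frac\pi2\,d_1(\sigma)\sum_{l=1}^d|1-e^{-ik_l}|.
\]
The first and last expressions are periodic, so the inequality between them holds on $\R^d$. Since $\|1-e^{-ik_l}\|=\rho(\delta_0,\delta_{e_l})\le1$, we get $\rho\le\frac{\pi d}2\,d_1$. The claim follows.
\end{proof}

\section{Conclusions}\label{sec:end}

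The loss incurred by replacing $W_1$ with $d_1$ is governed by the number $n$ of pixels in which two images differ. Resolution and arrangement can move the constant away from the order $\sqrt n$ by at most a factor $\sqrt L$, and never outside the range from $\log n$ to $n$. Theorems \ref{max} and \ref{min} show that these limits are reached, and no monotone norm of $\hat\mu-\hat\nu$ does better than $d_1$ by more than a constant factor.

Two questions are left open. For $W_2^2$ and $d_2$ we have found the order of the largest constant, but not of the smallest. Also, the dimension is fixed throughout, and we do not know whether $W_1\le Cn\,d_1$ holds with a constant $C$ independent of $d$.

\end{document}
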